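# Causal Identification from a PAG and Experiments Is Undecidable Once Two Variables Are Known to Be Binary

Claude

*Autonomous unpublished manuscript*

## Abstract

Two extensions of causal identification have complete polynomial-time algorithms. One allows an arbitrary list of experiments but needs the causal diagram. The other needs only a Markov equivalence class, represented by a partial ancestral graph (PAG), but uses observational data alone. We study their combination. An effect is identifiable if any two positive models in the class that agree on the available distributions also agree on the effect. We prove that this property is undecidable when two variables are known to be binary and the others have arbitrary finite ranges. In that setting, no effective calculus is both sound and complete. When all variables are binary, the problem is coNEXP-hard and so has no polynomial-time algorithm. Both bounds hold even if the observational distribution is available and faithful, and the effect is identifiable in each diagram of the class. When no range is specified, we prove coNP-hardness and leave decidability open.

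## 1 INTRODUCTION

A scientist who wants to predict the result of an intervention often has observational data, the records of some other experiments, and no agreed causal diagram. The first question is whether these inputs determine the answer.

With a known diagram, this question is well understood. Complete algorithms exist for observational data (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006), for experiments on all subsets of a given set (Bareinboim and Pearl, 2012), and for arbitrary lists of experiments (Lee et al., 2019; Kivva et al., 2022).

A second line of work replaces the diagram by the PAG, which can be learned from conditional independences (Zhang, 2008). Jaber et al. (2018) introduced the IDP algorithm for this setting. Later work made it complete (Jaber et al., 2019), supplied a complete calculus (Jaber et al., 2022), and allowed selection bias (Chen and Mooij, 2026).

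The two lines appear ready to be joined. The basic step of Jaber et al. (2018, Thm. 1) already takes an *interventional* distribution as input, and their results on induced subgraphs of a PAG are designed for that use. One would therefore expect a complete algorithm for a PAG together with a list of experiments.

We show that a new obstacle arises. Two models with *different* diagrams may agree on every experiment. Each diagram requires certain conditional distributions to be invariant across experiments, so the shared data must obey two systems of invariances. Together, these systems can carry out arbitrary computations. Our contributions are as follows.

1. We show that identification from a PAG and experiments is coNP-hard, whatever is assumed about the ranges of the variables. We also give an identifiable effect that has no formula built from sums, products and ratios of probabilities.
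2. We describe how the models of a PAG with only circle marks respond to interventions.
3. We prove that the problem is undecidable when two variables are known to be binary and the other ranges are arbitrary finite sets. It is coNEXP-hard when all variables are binary. In these instances, each experiment fixes at most 13 variables and records all the rest.

Throughout, identifiability has its usual worst-case meaning, and any function of the data may serve as the answer (Definition 1).

## 2 PRELIMINARIES

Bold letters denote sets of variables and their values.

**Structural Causal Models.** A model consists of observed variables $\mathbf V$, independent exogenous variables, and an acyclic system of structural functions (Pearl, 2000). All ranges are finite, and each observed variable has at least two values. An exogenous variable may have any number of children. In the diagram, $X\to Y$ means that $X$ is an argument of the function for $Y$, and $X\leftrightarrow Y$ means that the two share an exogenous argument. A function may ignore an argument.

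We write $P_{\mathbf z}$ for the distribution under $do(\mathbf Z=\mathbf z)$. All models are *positive*: $P(\mathbf v)>0$ for every $\mathbf v$. Since $P_{\mathbf z}(\mathbf v\setminus\mathbf z)\ge P(\mathbf v)$, their interventional distributions are positive too.

**Equivalence Classes.** Diagrams are Markov equivalent if they have the same d-separations among observed nodes. A PAG $\mathcal P$ represents one class $[\mathcal P]$. We use the following standard facts (Richardson and Spirtes, 2002; Zhang, 2008).

- Two nodes are adjacent in $\mathcal P$ exactly when no set separates them.
- Two separable nodes are separated by a set of their ancestors.
- If $Z$ is an unshielded collider between $X$ and $Y$, then $Z$ is an ancestor of neither in any diagram of the class.

A distribution is *faithful* to $\mathcal P$ if its conditional independences are exactly the separations of the class.

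**C-Components.** A c-component is a connected component under bidirected edges. Put $Q[\mathbf T]=P_{\mathbf v\setminus\mathbf t}(\mathbf t)$. This quantity depends only on the values of $\mathbf T$ and its parents. It is the product of $Q[\mathbf S]$ over the c-components $\mathbf S$ of the subgraph induced by $\mathbf T$. If $V$ has no child in $\mathbf T$, then $\sum_vQ[\mathbf T]=Q[\mathbf T\setminus\{V\}]$ (Tian, 2002, Lemmas 10 and 11).

**Identification from Experiments.** An *instance* consists of a PAG $\mathcal P$, a list $\mathcal Z$ of subsets of $\mathbf V$, and a query $P_{\mathbf x}(\mathbf y)$. It also declares each range to be either binary or *open*, meaning any finite size. The *data* of a model are the distributions $P_{\mathbf z}(\mathbf v\setminus\mathbf z)$ for all $\mathbf Z\in\mathcal Z$ and all values $\mathbf z$. Every list in this paper contains $\emptyset$, so the data include the observational distribution.

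**Definition 1.** The query is *identifiable* if any two models that have diagrams in $[\mathcal P]$, respect the declared ranges, and have the same data also have the same $P_{\mathbf x}(\mathbf y)$.

Equivalently, one function of the data returns the effect throughout the class. Jaber et al. (2018) ask for one expression that is valid in every diagram. Definition 1 places no restriction on the form of that expression. For observational data and open ranges the form does not matter, because the complete IDP algorithm fails only when identification fails in some single diagram (Jaber et al., 2019). With experiments it does matter, as we show next.

## 3 IDENTIFICATION WITHOUT A COMMON FORMULA

Take *literal* nodes $\mathbf L=\{A_1,B_1,\dots,A_n,B_n\}$ and outcomes $\mathbf Y=\{Y_1,Y_2\}$. Let $\mathcal P_n$ be the PAG of the diagram

$$A_i\to B_i,\qquad A_i\to Y_1,\qquad B_i\to Y_2,\qquad Y_1\leftrightarrow Y_2 .$$

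It has arrowheads at the outcomes and circles at the literals. Call a set of literals *consistent* if it contains no pair $A_i,B_i$.

For $F\subseteq\mathbf L$, consider the experiment that fixes $\mathbf L\setminus F$ and leaves $F$ free. Let $R_F(\mathbf y\mid\mathbf l)$ be its conditional distribution of $\mathbf Y$ given all the literals. The query in this section is $P_{\mathbf l}(\mathbf y)=R_\emptyset$.

**Lemma 1.** Fix any ranges.

(i) For each diagram in $[\mathcal P_n]$ there is a consistent set $\sigma$ such that, in every model with that diagram, $R_F$ depends on $F$ only through $F\cap\sigma$.

(ii) Let $\sigma$ be consistent. Let $h_1(y_1)$ and $h_2(y_2)$ each sum to zero and have absolute value below one. There is a model in the class in which, for every $F$, the free literals are jointly uniform and

$$R_F=\mathrm{unif}(\mathbf y)\,\bigl(1+\gamma_\sigma\,h_1(y_1)h_2(y_2)\,\mathbb 1[F\cap\sigma=\emptyset]\bigr).$$

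Here $\gamma_\sigma>0$ depends only on $\sigma$ and the ranges.

*Proof.* (i) The triples $(A_i,Y_1,Y_2)$ and $(B_i,Y_2,Y_1)$ are unshielded colliders, so both outcomes are childless. Any path from $A_i$ to $B_i$ other than a single edge therefore contains a collider. These two nodes are marginally d-connected, so the diagram has an edge between them.

Let $\sigma$ contain the literals that have a bidirected edge to an outcome. Suppose $A_i\in\sigma$. Since $\{A_i\}$ separates $B_i$ from $Y_1$, no edge between $A_i$ and $B_i$ has an arrowhead at $A_i$. Their only edge is thus $A_i\to B_i$. Symmetrically, $B_i\in\sigma$ makes $B_i\to A_i$ their only edge.

Hence $\sigma$ is consistent, and $\sigma\cup\mathbf Y$ is a union of c-components. It follows that $Q[F\cup\mathbf Y]=Q[(F\cap\sigma)\cup\mathbf Y]\,Q[F\setminus\sigma]$. The last factor does not involve $\mathbf y$, which proves the claim.

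(ii) Start from the diagram defining $\mathcal P_n$. For each literal in $\sigma$, direct the edge of its pair away from it, and add a bidirected edge to its outcome. Literals remain non-colliders on all paths, and outcomes remain childless. The separations are therefore unchanged.

Set each literal $L$ equal to its own uniform exogenous variable $U_L$. Let $\xi$ be a uniform sign shared by the outcomes. Let $m_k$ indicate that $L\ne U_L$ for every $L\in\sigma$ adjacent to $Y_k$. Draw $Y_k$ from $\mathrm{unif}(y_k)(1+\xi m_kh_k(y_k))$.

Averaging over $\xi$ gives $\mathrm{unif}(\mathbf y)(1+m_1m_2h_1h_2)$. If a literal of $\sigma$ is free, then $m_1m_2=0$. Otherwise $m_1m_2$ is independent of the free literals and has a constant positive mean $\gamma_\sigma$. ∎

**Theorem 1.** Deciding identifiability is coNP-hard, however the ranges are declared.

*Proof.* Given a CNF formula, read $A_i$ and $B_i$ as the two literals of its $i$th variable. Supply the observational distribution. For each pair of clauses $F,F'$, possibly equal, supply the experiment that leaves $F\cup F'$ free.

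Suppose an assignment $\sigma$ satisfies the formula. Every supplied free set then meets $\sigma$. The models of Lemma 1(ii) have uniform data for all $h_1,h_2$, while $R_\emptyset$ varies. So the query is not identifiable.

Suppose the formula is unsatisfiable. Take models $M,M'$ with the same data, and let $\sigma,\sigma'$ be their sets from Lemma 1(i). There are clauses $F,F'$ with $F\cap\sigma=\emptyset$ and $F'\cap\sigma'=\emptyset$. Then

$$R^M_\emptyset=R_F=R_{F\cup F'}=R_{F'}=R^{M'}_\emptyset. \tag{1}$$

The first and third equalities hold by Lemma 1(i) for $M$, and the other two hold by the same lemma for $M'$. ∎

Equation (1) alternates between two diagrams. Such an argument need not produce an ordinary formula.

**Proposition 1.** In $\mathcal P_3$, supply the observational distribution and the experiments whose free set is consistent and has size one or two. Then $R_\emptyset$ is identifiable. For binary variables, no identifying function is differentiable at the uniform data. In particular, no expression made of sums, products and ratios of probabilities identifies it.

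*Proof.* For identifiability, apply (1) with $F$ a single literal of the first pair outside $\sigma$, and $F'$ a single literal of the second pair outside $\sigma'$.

Suppose a differentiable identifying function exists. Fix nonzero $h_1,h_2$ in Lemma 1(ii), scale $h_1$ by $\theta$, and differentiate at $\theta=0$. This gives constants $c_F$, one for each supplied free set, with

$$\sum_Fc_F\,\mathbb 1[F\cap\sigma=\emptyset]=1\qquad\text{for every consistent }\sigma .$$

Inclusion–exclusion gives $\sum_{F\supseteq\sigma}c_F=0$ for every nonempty consistent $\sigma$. Taking $|\sigma|=3,2,1$ in turn shows that all $c_F$ vanish. This contradicts the displayed equation at $\sigma=\emptyset$. ∎

## 4 PROPERTIES OF CIRCLE PAGS

Let $H$ be a chordal undirected graph. Every acyclic orientation of $H$ without unshielded colliders has exactly the separations of $H$ (Lauritzen, 1996). The PAG $\mathcal P_H$ of this class is $H$ with circles at all marks. The class also contains confounded diagrams, and the next lemma bounds what confounding can do.

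**Lemma 2.** Take a diagram in $[\mathcal P_H]$ and orient $H$ by a topological order of that diagram. This orientation has no unshielded collider. Writing $\mathrm{Pa}(V)$ for parents in the orientation, every model with that diagram satisfies

$$P_{\mathbf z}(\mathbf v\setminus\mathbf z)=\prod_{V\notin\mathbf Z}q_V\bigl(v\mid \mathrm{pa}(V),\ \mathbf Z\cap\mathrm{Pa}(V)\bigr) \tag{2}$$

for some conditional distributions $q_V$ and all interventions.

*Proof.* Two nonadjacent earlier neighbors of $V$ would be separated by a set of their ancestors, which excludes $V$. But every set separating them in $H$ contains $V$. So the orientation has no unshielded collider, and it has the same separations as the diagram.

Let $\mathbf S$ be the c-component of $V$ in the subdiagram induced by $V$ and its predecessors. Take any other member of $\mathbf S$, or any parent of $\mathbf S$ in the diagram. It is joined to $V$ by a path whose interior nodes are colliders and predecessors of $V$. It is thus d-connected to $V$ given the remaining predecessors, so it belongs to $\mathrm{Pa}(V)$.

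Under $do(\mathbf z)$, the conditional of $V$ given its predecessors is $Q[\mathbf S']/\sum_vQ[\mathbf S']$, where $\mathbf S'$ is the c-component of $V$ within $\mathbf S\setminus\mathbf Z$. This depends only on the arguments shown in (2). ∎

A conditional can thus depend on *which* parents were fixed, as well as on their values. We will use this dependence to give labels to mechanisms.

**Definition 2 (Chain).** Let $\mathbf C,\mathbf D$ be disjoint nonempty sets of variables, and let $W,W'$ be two further binary variables. Together these form the *core*. A *chain* is a graph $H$ that is the union of six cliques

$$\mathbf K_i=\mathbf O_i\cup\{L_{i-1},L_i\}\cup\{A_{i,\ell}:\ell\in\Lambda_i\},\qquad i=1,\dots,6 .$$

The nodes $L_0,\dots,L_6$ are *links*. Each $\Lambda_i$ is a finite set of labels, and the $A_{i,\ell}$ are *label nodes*. The core parts are:

| $i$ | 1 | 2 and 3 | 4 and 5 | 6 |
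|---|---|---|---|---|
| $\mathbf O_i$ | $\mathbf C,W$ | $\mathbf C,\mathbf D,W$ | $\mathbf C,\mathbf D,W'$ | $\mathbf D,W'$ |

Each node lies in consecutive cliques, so $H$ is chordal. For a label vector $\ell=(\ell_1,\dots,\ell_6)$, define the 13-element set

$$\mathbf Z_\ell=\{L_0,\dots,L_6\}\cup\{A_{1,\ell_1},\dots,A_{6,\ell_6}\}.$$

Choose a value for every link and label node. Let $\pi_\ell$ be the distribution of the core when $\mathbf Z_\ell$ is fixed at these values.

**Proposition 2.** Every diagram in the class of a chain has a *root* $j\in\{1,\dots,6\}$ with the following property. In each of its models, $\pi_\ell=\prod_{i=1}^6f_i^{\ell_i}$, where the $i$th factor depends on $\ell$ only through $\ell_i$ and:

- $f_j^{\ell_j}$ is a distribution on $\mathbf O_j$;
- for $i>j$, $f_i^{\ell_i}$ is a conditional of $\mathbf O_i\setminus\mathbf O_{i-1}$ given $\mathbf O_i\cap\mathbf O_{i-1}$;
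- for $i<j$, $f_i^{\ell_i}$ is a conditional of $\mathbf O_i\setminus\mathbf O_{i+1}$ given $\mathbf O_i\cap\mathbf O_{i+1}$.

*Proof.* Orient $H$ as in Lemma 2. For $1\le i\le5$, removing $\mathbf S_i=\mathbf K_i\cap\mathbf K_{i+1}$ leaves a left part $\mathbf V_i^-$ and a right part $\mathbf V_i^+$, with no edge between them. Each part is connected through its links. Each also contains a link adjacent to all of $\mathbf S_i$.

Call $i$ *forward* if there is an edge $X\to S$ with $X\in\mathbf V_i^-$ and $S\in\mathbf S_i$. In that case, take a shortest path within $\mathbf V_i^+\cup\{S\}$ from $S$ to any node of $\mathbf V_i^+$. Prefixing $X$ gives a chordless path. As there are no unshielded colliders, this path is directed away from $X$. So $S$ is an ancestor of all of $\mathbf V_i^+$.

This has two consequences. First, no edge points from $\mathbf V_i^+$ into $\mathbf S_i$: by symmetry its head would be an ancestor of $X$, creating a cycle. Second, if $i<5$, there is a directed path from $X\in\mathbf V_{i+1}^-$ to $L_{i+1}\in\mathbf S_{i+1}$, so $i+1$ is also forward.

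Let $j$ be the first forward index, or 6 if there is none. For $i<j$, no edge points from $\mathbf V_i^-$ into $\mathbf S_i$. For $i\ge j$, no edge points from $\mathbf V_i^+$ into $\mathbf S_i$.

Partition the nodes into $\mathbf K_j$, the sets $\mathbf K_i\setminus\mathbf K_{i-1}$ for $i>j$, and the sets $\mathbf K_i\setminus\mathbf K_{i+1}$ for $i<j$. All parents of the $i$th part lie in $\mathbf K_i$. Group the factors of (2) by parts. The $i$th group is a conditional distribution that involves only $\mathbf K_i$ and depends on $\ell$ only through $\ell_i$. The links are fixed, and each free label node occurs in just one group. Summing out the free label nodes gives the claim. ∎

In particular, the distribution of $(\mathbf C,\mathbf D)$ depends only on

$$(\ell_1,\ell_2)\ \text{ if }j=1,\qquad \ell_j\ \text{ if }2\le j\le5,\qquad(\ell_5,\ell_6)\ \text{ if }j=6. \tag{3}$$

The two extreme roots give

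$$\pi_\ell=f_1^{\ell_1}(\mathbf c,w)\,f_2^{\ell_2}(\mathbf d\mid\mathbf c,w)\,f_4^{\ell_4}(w'\mid\mathbf c,\mathbf d)\qquad(j=1), \tag{4}$$

$$\pi_\ell=f_6^{\ell_6}(\mathbf d,w')\,f_5^{\ell_5}(\mathbf c\mid\mathbf d,w')\,f_3^{\ell_3}(w\mid\mathbf c,\mathbf d)\qquad(j=6). \tag{5}$$

We also need a converse. Define a diagram $\mathcal G^{\to}$ whose ordered *blocks* are $\mathbf K_1,\ \mathbf K_2\setminus\mathbf K_1,\dots,\mathbf K_6\setminus\mathbf K_5$. Within a block, put links first, label nodes next, and core nodes last. Orient $H$ by this order, and give each block one exogenous parent common to all its nodes. Define $\mathcal G^{\leftarrow}$ in the same way, starting from $\mathbf K_6$.

Both diagrams belong to $[\mathcal P_H]$. Their directed parts have no unshielded colliders, so they have no separations beyond those of $H$. Conversely, the ends of a path whose interior nodes are all colliders lie in a common $\mathbf K_i$. The endpoints and observed non-colliders of a d-connecting path therefore form a path in $H$ that avoids the conditioning set.

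**Lemma 3.** Fix a chain and its ranges. Let $\mathrm{pre}(V)$ be the set of nodes before $V$ in its block of $\mathcal G^\to$. There is $\delta>0$ with the following property. Given conditionals $\kappa_V(v\mid\mathrm{pa}(V),T)$ for all $V$ and all $T\subseteq\mathrm{pre}(V)$, each within $\delta$ of uniform, some model with diagram $\mathcal G^\to$ satisfies

$$P_{\mathbf z}(\mathbf v\setminus\mathbf z)=\prod_{V\notin\mathbf Z}\kappa_V\bigl(v\mid\mathrm{pa}(V),\ \mathbf Z\cap\mathrm{pre}(V)\bigr)$$

for all interventions. The same holds for $\mathcal G^\leftarrow$.

*Proof.* The blocks are the c-components, so it suffices to treat one block $V_1,\dots,V_m$. Its nodes share the same parents outside the block, and we suppress their values.

Let the block's exogenous variable consist of independent seeds, one per node. Given values $v_1,v_2,\dots$, define *proposals* $\tilde v_k$ recursively. Put $\Delta_k=\{i<k:v_i\ne\tilde v_i\}$, and use the $k$th seed to draw $\tilde v_k$ from a distribution $\phi_k(\cdot\mid v_{<k},\Delta_k)$. The structural function of $V_k$ returns $\tilde v_k$. It can compute this because it sees all seeds and all earlier values. Finite seeds suffice, as only finitely many distributions are sampled.

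For fixed $v_{<k}$, let $\omega_k$ be the law of $\Delta_k$. When the earlier nodes indexed by $T$ are fixed, the other earlier nodes take their values in $v_{<k}$ exactly when $\Delta_k\subseteq T$. So we need

$$\sum_{\Delta\subseteq T}\omega_k(\Delta)\,\phi_k(v_k\mid v_{<k},\Delta)=\kappa_{V_k}(v_k\mid v_{<k},T)\sum_{\Delta\subseteq T}\omega_k(\Delta)$$

for every $T\subseteq\{1,\dots,k-1\}$.

If $\phi_1,\dots,\phi_{k-1}$ are positive, then every $\omega_k(\Delta)$ is positive. The system is then triangular under inclusion and has a unique solution $\phi_k$, which sums to one over $v_k$. This solution is continuous in the inputs and is uniform when $\kappa$ is uniform. By induction on $k$, all $\phi_k$ are positive when $\delta$ is small enough. ∎

The proposal of a fixed node is its natural value, in the sense of Richardson and Robins (2013).

## 5 UNDECIDABILITY OF IDENTIFICATION

**Definition 3 (Program).** A *program* $\Phi$ is a finite system of real equations

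$$x=y+s(z-y),$$

where $x,y,z,s$ are variables or the constants $0,1$. It has two distinguished tuples of variables, $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_k)$. A *cycle of length* $n\ge1$ is a sequence of solutions $\xi^1,\dots,\xi^n$ with $\xi^t_b=\xi^{t+1}_a$ for all $t$ modulo $n$.

**Theorem 2.** From a program $\Phi$ and sets $\mathbf C,\mathbf D$, one can construct in polynomial time a chain, a list of experiments, and a query $P_{\mathbf x}(\mathbf c,\mathbf d)$ with the following properties. Fix any finite ranges with $W,W'$ binary, and let $\mathbf C$ have $N$ joint values.

(a) The query is identifiable in each single diagram of the class.

(b) If the query is not identifiable in the class, then $\Phi$ has a cycle of length at most $N$.

(c) If $\Phi$ has a cycle of length at most $N/2$, and $\mathbf D$ also has $N$ joint values, then the query is not identifiable in the class. The two witnessing models can be chosen with a faithful observational distribution.

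We give the construction and then prove the three parts.

### 5.1 THE CONSTRUCTION

Add to $\Phi$ two new variables $\lambda,\lambda'$ and the equation $1=0+\lambda(\lambda'-0)$. This allows $\lambda$ to be any nonzero number and does not affect cycle lengths.

We use a set of *tables*: one for each variable of $\Phi$, one for each constant $0,1$, and further tables $f,f',g_1,\dots,g_k$. Table $i$ will name a distribution $p_i(\mathbf c,\mathbf d)$, viewed as a matrix with rows $\mathbf c$ and columns $\mathbf d$.

A *row lift* of a table is a triple of labels $(\ell_1,\ell_2,\ell_3)$ attached to it. It will name an extension of that table to $(\mathbf C,\mathbf D,W)$. Its first, second and third labels will determine, respectively,

$$\pi(\mathbf c,w),\qquad\pi(\mathbf d\mid\mathbf c,w),\qquad\pi(w\mid\mathbf c,\mathbf d). \tag{6}$$

A *column lift* is a triple $(\ell_6,\ell_5,\ell_4)$. It has the same meaning with $(\mathbf C,\mathbf D,W)$ replaced by $(\mathbf D,\mathbf C,W')$. All labels are distinct unless we say that they are shared.

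We use two gadgets, each in a row version and a column version.

- **Line$(i_0,i_1,i_2;\,j_0,j_1,j_2)$** creates one lift for each of its six entries. For $r=0,1,2$, the lifts of $i_r$ and $j_r$ share their first label. The three $i$-lifts share one second label, and the three $j$-lifts share another.
- **Support$(i,j)$** creates four lifts, of $0,i,0,j$ in that order. Lifts one and two share their third label. Lifts three and four share their second label. Lifts one and three share their first label, as do lifts two and four.

Create the following lifts.

1. For every table, create a row lift and a column lift. All these row lifts share one first label, and so do all these column lifts.
2. For every variable $x$, create row Line$(0,1,x;\,0,1,x)$.
3. For every equation $x=y+s(z-y)$, create row Line$(0,1,s;\,y,z,x)$.
4. For $h=1,\dots,k$, create row Line$(0,1,b_h;\,0,f,g_h)$ and column Line$(0,1,a_h;\,0,f,g_h)$.
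5. Create row Line$(0,1,\lambda;\,0,f,f')$, row Support$(f,\lambda)$, and column Support$(1,f')$.
6. Take new labels $\tau_1,\dots,\tau_6$ and create the lifts below. Each $*$ is another new label.

| | table $1$ | table $0$ |
|---|---|---|
| row lifts | $(\tau_1,\tau_2,\tau_3)$ | $(*,\tau_2,*)$ and $(*,*,\tau_3)$ |
| column lifts | $(*,\tau_5,*)$ and $(*,*,\tau_4)$ | $(\tau_6,\tau_5,\tau_4)$ |

Let $\Lambda_i$ be the set of labels used in position $i$. This defines the chain. The list $\mathcal Z$ contains $\emptyset$. It also contains $\mathbf Z_\ell$ whenever $\ell$ combines a row lift and a column lift *of the same table*. The query intervenes on $\mathbf X=\mathbf Z_\tau$, where $\tau=(\tau_1,\dots,\tau_6)$. There are $O(|\Phi|)$ lifts and $O(|\Phi|^2)$ experiments.

### 5.2 FROM NON-IDENTIFIABILITY TO A CYCLE

*Proof of Theorem 2(a) and (b).* Fix $\mathbf x$ and extend it to all links and label nodes. Use these values in every experiment.

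**Only the extreme roots can disagree.** Step 6 supplies four experiments that agree with $\tau$ in positions

$$\{1,2,3,4\},\qquad\{1,2,3,5\},\qquad\{3,4,5,6\},\qquad\{2,4,5,6\}.$$

Take any two roots, possibly equal, other than the pair $\{1,6\}$. One of the four sets contains all positions that (3) requires for both roots. In both models, the query then equals the distribution of $(\mathbf C,\mathbf D)$ in that experiment. This proves (a). It also shows that two models with equal data and different effects must have roots 1 and 6. Fix such a pair.

**Tables and lifts have their intended meanings.** Every supplied $\pi_\ell$ satisfies both (4) and (5). By (4), its margin on $(\mathbf C,\mathbf D,W)$ depends only on the row lift. By (5), its margin on $(\mathbf C,\mathbf D,W')$ depends only on the column lift. Each row lift of a table is paired with each column lift of that table. So all lifts of table $i$ have a common margin $p_i(\mathbf c,\mathbf d)$.

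The same two equations show that labels determine the factors in (6), and their column analogues. By step 1, all tables have the same row sums and the same column sums.

Put $E_i=p_i-p_0$. The effect is $p_1$ in the model with root 1 and $p_0$ in the model with root 6. Hence $E_1\ne0$.

**The gadgets constrain each row.** Consider a row Line gadget and a row $\mathbf c$. The lifts of $i_r$ and $j_r$ have a common value $\alpha_r=\pi(W=1\mid\mathbf c)$. Since $W$ is binary and second labels are shared, there are vectors $u,v,u',v'$ with

$$p_{i_r}(\mathbf c,\cdot)=u+\alpha_rv,\qquad p_{j_r}(\mathbf c,\cdot)=u'+\alpha_rv'\qquad(r=0,1,2).$$

Suppose $p_{i_1}$ and $p_{i_0}$ differ on this row. Then $\alpha_1\ne\alpha_0$. With $s=(\alpha_2-\alpha_0)/(\alpha_1-\alpha_0)$, we obtain on this row

$$p_{i_2}-p_{i_0}=s\,(p_{i_1}-p_{i_0}),\qquad p_{j_2}-p_{j_0}=s\,(p_{j_1}-p_{j_0}). \tag{7}$$

Now consider row Support$(i,j)$, and suppose $E_i(\mathbf c,\cdot)=0$. Its first two lifts share $\pi(w\mid\mathbf c,\mathbf d)$, so they agree on $\pi(\mathbf c,w)$ at this row. Its last two lifts then agree on $\pi(\mathbf c,w)$ at this row as well, and they share $\pi(\mathbf d\mid\mathbf c,w)$. Thus

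$$E_i(\mathbf c,\cdot)=0\quad\Longrightarrow\quad E_j(\mathbf c,\cdot)=0. \tag{8}$$

The column gadgets give (7) and (8) for columns.

**Active rows are solutions.** Call a row $\mathbf c$ *active* if $E_1(\mathbf c,\cdot)\ne0$. At least one row is active. On an active row, step 2 gives unique numbers $\xi_x(\mathbf c)$ with

$$E_x(\mathbf c,\cdot)=\xi_x(\mathbf c)\,E_1(\mathbf c,\cdot).$$

By step 3, these numbers solve $\Phi$. In particular, $\xi_\lambda(\mathbf c)\ne0$.

**Every active row has a successor.** Let $\mathbf c$ be active. Then $E_\lambda(\mathbf c,\cdot)\ne0$, so row Support$(f,\lambda)$ gives a column $\mathbf d$ with $E_f(\mathbf c,\mathbf d)\ne0$. The Line gadget in step 5 gives

$$E_{f'}(\mathbf c,\mathbf d)=\xi_\lambda(\mathbf c)E_f(\mathbf c,\mathbf d)\ne0.$$

Column Support$(1,f')$ now gives a row $\mathbf c'$ with $E_1(\mathbf c',\mathbf d)\ne0$. This row is active.

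Fix $h$. The column gadget in step 4 gives a number $s$ with

$$E_{a_h}(\cdot,\mathbf d)=sE_1(\cdot,\mathbf d),\qquad E_{g_h}(\cdot,\mathbf d)=sE_f(\cdot,\mathbf d).$$

The first equation at $\mathbf c'$ gives $s=\xi_{a_h}(\mathbf c')$. The row gadget in step 4 gives $E_{g_h}(\mathbf c,\mathbf d)=\xi_{b_h}(\mathbf c)E_f(\mathbf c,\mathbf d)$. So the second equation at $\mathbf c$ gives $s=\xi_{b_h}(\mathbf c)$.

Therefore $\xi_b(\mathbf c)=\xi_a(\mathbf c')$. Following successors among at most $N$ active rows yields a cycle of length at most $N$. ∎

### 5.3 FROM A CYCLE TO NON-IDENTIFIABILITY

*Proof of Theorem 2(c).* Let $\xi^1,\dots,\xi^n$ be a cycle with $2n\le N$. We use two positive parameters, choosing $\varepsilon$ small first and $\eta$ small afterwards. Set $\lambda=\varepsilon^2$ and $\lambda'=\varepsilon^{-2}$ in every solution.

**Tables.** Group the first $2n$ rows into $n$ pairs, and do the same for columns. Let

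$$J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Set $p_i=N^{-2}+\eta\bar E_i$, where $\bar E_i$ is zero outside the following $2\times2$ blocks. Block indices are taken modulo $n$.

- For a variable or constant $x$, block $(t,t)$ of $\bar E_x$ is $\xi^t_xJ$.
- Block $(t,t+1)$ is $J$ in $\bar E_f$, is $\varepsilon^2J$ in $\bar E_{f'}$, and is $\xi^t_{b_h}J$ in $\bar E_{g_h}$.

All tables have uniform margins. Every Line gadget satisfies (7) on each of its rows or columns, with a number $s$ independent of $\eta$. For the column gadgets this uses $\xi^{t-1}_b=\xi^t_a$. Outside the first $2n$ rows or columns, take $s=0$.

**Lifts.** We now extend the tables so that equal labels give equal factors in (6). We describe row lifts; column lifts are symmetric.

In step 1, let $W$ be uniform and independent of $(\mathbf C,\mathbf D)$.

In a Line gadget, put $(s_0,s_1,s_2)=(0,1,s)$ on each row and set $\pi(W=1\mid\mathbf c)=\frac12+\sqrt\eta\,s_r$ for the lifts of $i_r$ and $j_r$. For the three $i$-lifts, use

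$$\pi(\mathbf d\mid\mathbf c,w)=N\Bigl[p_{i_0}+\frac{w-1/2}{\sqrt\eta}\,(p_{i_1}-p_{i_0})\Bigr](\mathbf c,\mathbf d),\qquad w\in\{0,1\},$$

and likewise for the $j$-lifts. By (7), these lifts have the required margins.

In Support$(i,j)$, the matrix $\bar E_i$ has one entry $1$ and one entry $-1$ in each of the first $2n$ rows. The matrix $\bar E_j$ vanishes on the other rows, and its entries lie in $\{0,\pm\varepsilon^2\}$. For the first two lifts, use

$$\pi(W=1\mid\mathbf c,\mathbf d)=\tfrac12+\varepsilon\bar E_i(\mathbf c,\mathbf d).$$

For table 0, this gives $\pi(W=1\mid\mathbf c)=\frac12$. For table $i$, it gives $\frac12+2N\eta\varepsilon$ on the first $2n$ rows and $\frac12$ elsewhere. Give the last two lifts these respective probabilities and the common conditional

$$\pi(\mathbf d\mid\mathbf c,w)=\frac1N+\frac{w-1/2}{2\varepsilon}\,\bar E_j(\mathbf c,\mathbf d).$$

Their margins are $p_0$ and $p_j$, as required.

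In step 6, apply the Line formulas with $i_0=0$, $i_1=1$ and $r=0,1$. This gives lifts of tables 0 and 1 that share $\tau_2$. For the remaining row lift, multiply $p_0$ by the conditional $\pi(w\mid\mathbf c,\mathbf d)$ of that lift of table 1. Treat the column lifts in the same way, exchanging tables 0 and 1.

As $\eta\to0$, every lift tends to a distribution within $O(\varepsilon)$ of uniform. The chain does not depend on $\varepsilon$ or $\eta$. We can therefore make all lifts positive, with all their conditionals within the tolerance $\delta$ of Lemma 3.

**Models.** For a DAG with fixed finite ranges, the unfaithful conditional probability tables have Lebesgue measure zero (Meek, 1995). So there is a distribution $P$ faithful to $\mathcal P_H$ and arbitrarily close to uniform. It factorizes along the directed parts of both $\mathcal G^\to$ and $\mathcal G^\leftarrow$.

Apply Lemma 3 to each of these diagrams, with the following conditionals.

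- For $T=\emptyset$, use the conditionals of $P$.
- For core nodes, when $T$ consists of the block's links and one label node, use the factor named by that label. Split it by the chain rule if it covers several variables.
- In all other cases, use the uniform distribution.

Both models have observational distribution $P$. In any experiment $\mathbf Z_\ell$, the first node of every block is fixed. The free label nodes are then jointly uniform and independent of the core. The core follows (4) in the first model and (5) in the second.

A supplied experiment combines two lifts of one table $p_i$. Both (4) and (5) then equal

$$p_i(\mathbf c,\mathbf d)\,\pi(w\mid\mathbf c,\mathbf d)\,\pi(w'\mid\mathbf c,\mathbf d).$$

So the models have the same data. Under the query intervention, the first gives $p_1$ and the second gives $p_0$. These differ. ∎

### 5.4 MAIN RESULT

Programs express arbitrary polynomial equations, as in the classical von Staudt constructions. They can therefore simulate machines.

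**Lemma 4.** From a nondeterministic one-tape Turing machine with binary tape and an input, one can construct in polynomial time a program that has a cycle exactly when the machine accepts. If the shortest accepting run has $T$ steps, the shortest cycle has length $T+1$.

*Proof.* The equation $x=0+s(z-0)$ expresses multiplication. The equation $h=1+h(0-1)$ forces $h=\frac12$. The pair $m=x+h(y-x)$ and $m=0+h(z-0)$ then expresses $z=x+y$. Integer constants are built by doubling. An inequality $u\ge0$ becomes $u=r^2$. A disjunction of systems is expressed by selector variables that sum to one, with each equation multiplied by the selector of its system.

Represent the tape by two stacks. Following Siegelmann and Sontag (1995), encode a stack $\beta_1\beta_2\cdots$ as $\sum_i(2\beta_i+1)4^{-i}$, with blanks read as zeros. For a valid code $x$, the conditions

$$4x=2\beta+1+x',\qquad0\le x'\le1,\qquad\beta\in\{0,1\}$$

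hold exactly when $\beta$ is the top bit and $x'$ encodes the rest. They express both popping and pushing.

Let each of $a$ and $b$ consist of a state number, two stack codes and a clock. The program states that one of two cases holds:

- $b$ follows from $a$ by a transition, and the clock increases by one;
- $a$ has the accepting state, and $b$ is the initial configuration with clock zero.

The initial codes are rationals with polynomially many bits, so the program has polynomial size.

An accepting run of $T$ steps gives a cycle of length $T+1$. Conversely, the clock forces every cycle to use the second case. From the initial configuration, all transitions are valid until the next use of that case. So every cycle contains an accepting run and one further step. ∎

**Theorem 3.** Consider identification from a PAG and a list of experiments, as in Definition 1.

(i) If two variables are declared binary and all other ranges are open, the problem is $\Pi^0_1$-complete, and hence undecidable. The same holds if two ranges are open and all other variables are binary.

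(ii) If all variables are binary, the problem is coNEXP-hard.

Both lower bounds hold for PAGs with only circle marks, experiments on at most 13 variables, and queries that are identifiable in every single diagram. They also hold if Definition 1 is restricted to models with a faithful observational distribution.

*Proof.* (i) Apply Lemma 4 and Theorem 2 with $\mathbf C$ and $\mathbf D$ single variables of open range. Declare $W,W'$ binary. The links and label nodes may be declared either way. The query is identifiable exactly when the machine does not accept, which proves $\Pi^0_1$-hardness.

For membership, enumerate the permitted ranges and all pairs of finite systems of structural functions with diagrams in the class. For each pair, ask whether some exogenous probabilities give positivity, equal data and different effects. This is an existential sentence over the reals, so it is decidable (Tarski, 1951). Non-identifiability is thus recursively enumerable.

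(ii) Take a language accepted nondeterministically in time $2^{q(m)}$, where $q$ is a polynomial and $m$ is the input length. Let each of $\mathbf C,\mathbf D$ consist of $q(m)+2$ binary variables. The instance has polynomial size. An accepted input gives a cycle of length at most $2^{q(m)}+1\le N/2$, and a rejected input gives no cycle. By Theorem 2, the query is identifiable exactly for the rejected inputs.

The remaining statements follow from the construction and Theorem 2(a) and (c). ∎

**Corollary 1.** In the setting of Theorem 3(i), no proof system with mechanically checkable proofs establishes identifiability for exactly the identifiable instances. Moreover, no computable function of the instance size bounds the ranges needed to witness non-identifiability. For binary variables, the problem lies in neither NP nor coNP.

*Proof.* Such a proof system would make a $\Pi^0_1$-complete set recursively enumerable. By Theorem 2(b), a computable bound on ranges would give a computable bound on halting times.

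For the last claim, membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$, and hence the same inclusion. That inclusion contradicts the nondeterministic time hierarchy theorem. ∎

### 5.5 COMPARISON TO STATE OF THE ART

Our instances are simple for the theory of Lee et al. (2019) and Kivva et al. (2022): in each diagram, the effect is a margin of one supplied experiment. The difficulty comes entirely from comparing two diagrams. This explains why the completeness argument of Jaber et al. (2019) cannot extend to Definition 1. That argument finds one diagram in which identification fails, and in Theorem 2 there is none.

Jaber et al. (2018) suggest connecting their method to the SAT approach of Hyttinen et al. (2015). Once experiments are admitted, Corollary 1 rules out a complete polynomial-time translation to SAT, even for binary variables.

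Hardness is known for other extensions of identification. Context-specific independences make non-identifiability NP-hard to decide (Tikka et al., 2019). Uniqueness of the parameters of a linear model at a given covariance matrix is $\forall\mathbb R$-hard (Dörfler et al., 2024). Neither result gives undecidability or an unconditional time bound. Yvernes et al. (2025) compare several notions of identifiability for collections of diagrams, including identification by a common do-calculus derivation.

The closest idea to ours is due to Li (2024), who shows that the independences implied by two Bayesian network structures together are undecidable. Our two diagrams have the same independences and our distributions are positive. The computation is carried instead by invariances across experiments.

## 6 CONCLUSION

We studied identification from a PAG together with arbitrary experiments. The problem is undecidable once two variables are known to be binary and the other finite ranges are left open. It is coNEXP-hard when all variables are binary. A complete algorithm in the first setting, or an efficient one in the second, must therefore restrict the inputs or change the notion of identification.

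Three limits should be noted. With all ranges open we prove only coNP-hardness, because our simulation needs $W$ and $W'$ to be binary. Our lower bounds do not concern the narrower question of whether a single rational formula exists, although Proposition 1 shows that the usual formulas miss some identifiable effects. Finally, the witnesses in Theorem 2 are faithful in the observational regime only. Assuming that the experimental distributions are also generic gives a different problem.
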